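\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\errIN}{\mathrm{err}^{\mathrm{IN}}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\Poi}{\mathrm{Poi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The exact threshold for planted clique recovery\\ in random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when a planted clique of size $k$ can be recovered from a random geometric graph of fixed dimension with $n$ vertices and average degree $\mu$. Let $\Lambda$ be the expected number of $k$-cliques before planting. Exact recovery is possible if and only if
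$I=\min\{k\log(n/\mu),\ k\mu+\log(1+1/\Lambda)\}$
tends to infinity, and a single polynomial-time algorithm then achieves it. In particular, a planted edge can be found whenever $1\ll\mu\ll n$, and at constant average degree every clique of diverging size can be found. The earlier guarantees of Avrachenkov, Bobu, Litvak and Michielan required $\mu=\Omega(\log n)$ and $k=\Omega(\log n/\log\log n)$, respectively. When $I\to\infty$, $k\to\infty$ and $\mu=o(n)$, the smallest possible error probability is $e^{-(1+o(1))I}$, and our algorithm attains it. We also compute the optimal success probability in the sparse critical window.
\end{abstract}

\section{Introduction}

A basic task in network analysis is to locate a group of nodes whose links were not produced by the mechanism that generated the rest of the network. The planted clique problem is the standard model of this task: $k$ random vertices of a random graph are joined into a clique, and one has to name them. In the Erd\H{o}s--R\'enyi graph with edge probability $1/2$, vertex degrees suffice when $k\ge C\sqrt{n\log n}$ \cite{kucera}, and a spectral method works when $k\ge c\sqrt n$ \cite{aks}. Exhaustive search already succeeds for $k$ of order $\log n$, and the gap is believed to be inherent.

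Avrachenkov, Bobu, Litvak and Michielan \cite{ablm} posed the problem for hard random geometric graphs (RGG) of fixed dimension. They analysed the vertex degree algorithm and introduced an algorithm based on common neighbours (the CN-algorithm). They showed that the latter recovers even a single planted edge once the average degree $\mu=o(n)$ exceeds a suitable multiple of $\log n$. For smaller $\mu$ their guarantees need a large clique; at constant $\mu$, for example, $k$ must be at least of order $\log n/\log\log n$. The remaining part of the $\mu$--$k$ plane was left open, and their negative results concern only the vertex degree algorithm. We know of no later improvement.

In this paper we settle the problem in the whole $\mu$--$k$ plane. Our contributions are the following. First, we give a necessary and sufficient condition for exact recovery. For $\mu=o(n)$ it reads
\[
k\mu+\frac1\Lambda\to\infty,
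\]
where $\Lambda$ is the expected number of natural $k$-cliques. A polynomial-time algorithm based on independent neighbours (the \textit{IN-algorithm}) succeeds whenever the condition holds, so this model has no computational gap. Second, we find the exponent of the optimal error probability. We obtain its order in all regimes and its exact asymptotics when $k\to\infty$ and $\mu=o(n)$, and the IN-algorithm attains both. Third, we compute the limiting optimal success probability when $\mu\to0$ and $k\mu$ stays bounded. Finally, we show that the CN-algorithm fails in a large part of the new region, so a better analysis of it could not have given these results.

Our algorithm builds on two earlier ideas. Its list of candidate cliques is the one from \cite{ablm}. To choose among the candidates, we use the fact that a packing number bounds the size of induced stars in a geometric graph. Bet, Bogerd, Castro and van der Hofstad \cite{bet} turned this fact into the \emph{isolated star test} for a botnet, that is, for $k$ vertices all of whose edges ignore the geometry. For $\mu=\Omega(1)$ they proved that a botnet is detectable exactly when $k\mu\to\infty$. Their lower bound, like one of ours, comes from the event that the anomalous vertices have no outside neighbours. Exact recovery of a botnet for $\mu\gg\log n$ is proved in \cite{dipersio}. A botnet vertex of large degree violates the packing bound by a wide margin. A planted clique vertex violates it by at most one, so we need the exact packing number, together with a second statistic for small $\mu$. Common neighbourhoods have also been used to filter out independently inserted long edges \cite{parthasarathy,kahle}. For natural cliques and small components of RGG we refer to \cite{muller,penrose}.

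Section~\ref{sec:problem} defines the model and the algorithms, and Section~\ref{sec:analysis} states the results. The guarantees for the IN-algorithm are proved in Section~\ref{sec:INproof}, the lower bounds in Section~\ref{sec:lowerproof}, and the remaining results in Section~\ref{sec:windowproof}. Section~\ref{sec:conclusion} lists open questions.

\section{Problem statement}\label{sec:problem}

Fix $d\ge1$. Let $V=\{1,\dots,n\}$, and let $X_1,\dots,X_n$ be independent uniform points of the unit $d$-dimensional torus with its Euclidean metric. In the graph $G(n,r)$, two vertices are adjacent when their positions are at distance at most $r$. The edge probability is $p=\phi_dr^d$, where $\phi_d$ is the volume of the unit ball, and we call $\mu=np$ the average degree.

Let $2\le k\le n-1$, and let $K$ be a uniform $k$-subset of $V$, independent of the positions. Adding all missing edges inside $K$ gives the graph $G=G_k(n,r)$. Both $r$ and $k$ may depend on $n$. An estimator $\hat K$ sees $G$ but not the positions. We write
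\[
\err^*=\min_{\hat K}\PP(\hat K\ne K),
\]
where the minimum is over all estimators, which may be randomised, may know all parameters, and may use unlimited time. \emph{Exact recovery is possible} if $\err^*\to0$. In \cite{ablm} the number of vertices is Poisson with mean $n$. Our threshold holds in that model too (Corollary~\ref{cor:threshold}).

\paragraph*{Assumption on the radius}
As in \cite{ablm}, we take $r<1/4$. A ball of radius $r$ is then isometric to a Euclidean ball, and a ball of radius $2r$ has volume $\theta=2^dp$. We assume that $\theta\le\theta_0$ for a constant $\theta_0<1$. For $d\ge2$ this is automatic, with $\theta_0=\pi/4$. For $d=1$ it keeps $r$ away from $1/4$, a condition also used in the proof of \cite[Lemma~3]{ablm}. In particular, $p<1/2$.

\paragraph*{Notation}
The neighbourhood of $i$ in $G$ is $N(i)$. For $S\subset V$, the set $\partial S$ consists of the vertices outside $S$ with a neighbour in $S$, and $\ind(S)$ is the largest size of an independent subset of $S$. The closed ball of radius $\rho$ around $x$ is $B(x,\rho)$. Limits are taken as $n\to\infty$, and implicit constants may depend on $d$ and $\theta_0$.

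Let $q_k$ be the probability that $k$ given vertices form a clique in $G(n,r)$. For this it suffices that all of them lie within $r/2$ of the first one, and it is necessary that all lie within $r$ of it. Hence
\begin{equation}\label{eq:qk}
(p/2^d)^{k-1}\le q_k\le p^{k-1}.
\end{equation}
The expected number of natural $k$-cliques is $\Lambda=\binom nk q_k$. With $\bar\Lambda=\binom nk p^{k-1}$ we have
\begin{equation}\label{eq:Lambda}
\Lambda\le\bar\Lambda\le\min\Big\{2^{dk}\Lambda,\ \frac{n\mu^{k-1}}{k!}\Big\},
\qquad
\log\Lambda=\log n-(k-1)\log\frac k\mu+O(k).
\end{equation}
Our results are expressed through
\[
\ell=\log\frac1p,\qquad L=\log\Big(1+\frac1\Lambda\Big),\qquad D=k\mu+L,\qquad I=\min\{k\ell,\,D\}.
\]
We shall use several times that, for large $n$,
\begin{equation}\label{eq:largek}
k\ge\log n\quad\Longrightarrow\quad D\ge k .
\end{equation}
This is clear if $\mu\ge1$. If $\mu<1$, then $\Lambda\le n/k!\le e^k/k!\le e^{-k}$.

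\subsection{Common Neighbours (CN) algorithm}

For an edge $ij$, put $S_{ij}=\{i,j\}\cup(N(i)\cap N(j))$. We call the edge \emph{admissible} if $S_{ij}$ is a clique of size $k$. The CN-algorithm scans the edges and returns $S_{ij}$ for the first admissible one. The following guarantee, quoted for comparison only, is the main result of \cite{ablm}.

\begin{theorem}[{\cite[Theorem 4]{ablm}}]\label{thm:old}
In the Poisson model with $p^{k-1}\to0$, there are constants $c_1,c_2>0$ depending on $d$ such that each of the following conditions makes the CN-algorithm return $K$ with high probability:
\begin{enumerate}
\item[(a)] $k\le\alpha n$ for a constant $\alpha<1$, and $n\mu e^{-c_1\mu}\to0$;
\item[(b)] $k-2\le c_2\mu$ and $n\mu\,\PP(\Poi(c_2\mu)=k-2)\to0$;
\item[(c)] $k-2\ge\mu$, $k=o(n/\mu)$ and $n\mu\,\PP(\Poi(\mu)=k-2)\to0$.
\end{enumerate}
\end{theorem}

These conditions are designed to rule out admissible edges outside $K$. To go further, one has to pick $K$ from among many candidates.

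\subsection{Independent Neighbours (IN) algorithm}

The neighbours of a natural clique lie in one small ball, so few of them can be pairwise non-adjacent. The planted clique is spread over the torus and has no such constraint. We therefore rank the candidates by the independent sets among their neighbours.

Independent sets are found greedily. List a set $W\subset V$ in increasing order of labels as $w_1,\dots,w_s$. For each $a\le s$, scan $w_a,\dots,w_s$ and keep every vertex that has no neighbour among those already kept. Let $\gamma(W)$ be the largest number of vertices kept in one of these scans, with $\gamma(\varnothing)=0$. Then:
\begin{enumerate}
\item[(G1)] $\gamma(W)\le\ind(W)$;
\item[(G2)] $\gamma(W)\ge h$ if some $h$ consecutive vertices of the list are independent;
\item[(G3)] $W$ has an inclusion-maximal independent subset of size at most $\gamma(W)$.
\end{enumerate}

\begin{algorithm}[h]
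\KwInput{Graph $G$; size $k$ of the planted clique}
\KwOutput{A set of vertices}
\For{every admissible edge $ij$}{
$a_{ij}=\min\{\gamma(N(i)\setminus S_{ij}),\ \gamma(N(j)\setminus S_{ij})\}$\;
$\mathrm{score}(ij)=\max\{3^{a_{ij}},\ \gamma(\partial S_{ij})\}$\;
}
\Return $S_{ij}$ for an admissible edge of largest score, or $\varnothing$ if there is none
\caption{IN-algorithm}\label{algo:IN}
\end{algorithm}

Algorithm~\ref{algo:IN} has the same input as the CN-algorithm; it needs neither $r$ nor $d$. Since $\gamma(W)$ takes $O(|W|^3)$ adjacency tests, the running time is $O(n^5)$ in every dimension. The work per edge is also polynomial in the maximum degree. When $k$ and $\mu$ are $O(\log n)$, which is the range left open in \cite{ablm}, the running time is thus $n(\log n)^{O(1)}$ with high probability. We write $\errIN$ for the probability that the output differs from $K$.

\section{Analysis of the algorithms}\label{sec:analysis}

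\subsection{IN-algorithm}

\begin{theorem}[IN-algorithm -- positive result]\label{thm:positive}
If $I\to\infty$, then $\errIN\le e^{-\Omega(I)}$. If in addition $k\to\infty$ and $\mu=o(n)$, then $\errIN\le e^{-(1-o(1))I}$.
\end{theorem}

The proof rests on a constant $T=T(d)$ that the score of a wrong candidate can never reach. For a long planted edge, the first term of the score reaches $T$ when $\mu$ is large, because a typical neighbourhood then contains an optimal packing. When $\mu$ is bounded and $k\mu$ is large, the second term reaches $T$. When $\Lambda$ is small, wrong candidates are unlikely to exist.

\subsection{Arbitrary algorithms}

No estimator does better.

\begin{theorem}[All algorithms -- negative result]\label{thm:negative}
\leavevmode
\begin{enumerate}
\item[(i)] If $I$ is bounded along a subsequence, then $\err^*$ is bounded away from zero along it.
\item[(ii)] If $I\to\infty$, then $\err^*\ge e^{-O(I)}$. If in addition $k\to\infty$ and $\mu=o(n)$, then $\err^*\ge e^{-(1+o(1))I}$.
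\end{enumerate}
\end{theorem}

The two terms of $I$ correspond to two ways of hiding the clique. With probability roughly $e^{-k\ell}$, it is planted inside a natural clique. With probability roughly $e^{-D}$, it is a connected component and some other component is a $k$-clique as well.

\begin{corollary}[Recovery threshold]\label{cor:threshold}
Exact recovery is possible if and only if
\begin{equation}\label{eq:threshold}
k\log(n/\mu)\to\infty\qquad\text{and}\qquad k\mu+\frac1\Lambda\to\infty,
\end{equation}
and in that case the IN-algorithm achieves it. The same holds when the number of vertices is Poisson with mean $n$ and $k\le\alpha n$ for a constant $\alpha<1$.
\end{corollary}

The first condition in \eqref{eq:threshold} only removes the case $k=O(1)$, $\mu=\Theta(n)$, which \cite{ablm} excludes as ill-posed. Substituting the estimate of $\log\Lambda$ from \eqref{eq:Lambda} gives the following picture, where $a>0$ is constant.

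\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Average degree & Exact recovery is possible\\
\hline
$\mu=\Theta(n)$ & if and only if $k\to\infty$\\
$1\ll\mu\ll n$ & for every $k\ge2$\\
$\mu=\Theta(1)$ & if and only if $k\to\infty$\\
$\mu=(\log n)^{-a}$, $a<1$ & if and only if $k\gg(\log n)^a$\\
$\mu=(\log n)^{-a}$, $a\ge1$ & for $k\ge(1+\varepsilon)k_0$, and not for $k\le(1-\varepsilon)k_0$\\
$\mu=n^{-a}$ & if and only if $k>1+1/a$ for all large $n$\\
\hline
\end{tabular}
\end{center}
Here $k_0=\log n/((1+a)\log\log n)$ and $\varepsilon>0$ is any constant.

\subsection{The critical window}

Suppose now that $\mu\to0$ and $k\mu$ is bounded. For $0\le j\le k$, let $H_j$ be a $k$-clique with one leaf attached to each of $j$ of its vertices. Let $\Lambda_j$ be the expected number of vertex sets that induce $H_j$ in $G(n,r)$. Thus $\Lambda_0=\Lambda$, and we put $\Lambda_j=0$ for $j>k$. Let $g(x)=(1-e^{-x})/x$, with $g(0)=1$ and $g(\infty)=0$.

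\begin{theorem}[Optimal success probability]\label{thm:window}
If $\mu\to0$ and $k\mu\to\lambda\in[0,\infty)$, then
\[
1-\err^*=\sum_{j\ge0}\PP(\Poi(\lambda)=j)\,g(\Lambda_j)+o(1),
\]
and this value is attained in polynomial time.
\end{theorem}

For $k\mu\to0$ the optimal success probability is therefore $g(\Lambda)+o(1)$. If also $\Lambda\to\infty$, every estimator fails with high probability.

For small cliques, the geometry enters the formula through a single integer. Let $\sigma_d$ be the largest $j$ such that a $(j+1)$-clique with one leaf on each of $j$ of its vertices can be realised by points of $\mathbb R^d$, with adjacency meaning distance at most $1$. The leaves are more than $1$ apart and lie in a ball of radius $2$, so $\sigma_d\le5^d$.

\begin{corollary}\label{cor:window}
If $k\to\infty$, $k\log k=o(\log n)$ and $k\mu\to\lambda\in(0,\infty)$, then $\err^*\to\PP(\Poi(\lambda)\le\sigma_d)$. For $d=1$ the limit is $e^{-\lambda}(1+\lambda+\lambda^2/2)$.
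\end{corollary}

\subsection{CN-algorithm}

\begin{theorem}[CN-algorithm -- negative result]\label{thm:CN}
Let $k\log k=o(\log n)$ and $1/k\le\mu=o(\log n)$. Then the CN-algorithm, scanning the edges in lexicographic or in uniformly random order, fails with high probability.
\end{theorem}

In the same range, the IN-algorithm succeeds as soon as $k\mu\to\infty$.

\section{Proofs for the IN-algorithm}\label{sec:INproof}

Throughout this section we condition on $K$. Note that a vertex outside $K$ is adjacent precisely to the vertices within distance $r$ of it.

Let $\kappa$ be the largest number of points in the closed unit ball of $\mathbb R^d$ with all pairwise distances strictly greater than $1$. It is finite by a volume comparison, and the points $\pm e_1,\dots,\pm e_d$ show that $\kappa\ge2d$. Put
\[
T=3^\kappa,\qquad t=\kappa T .
\]
Then $T\ge9^d>5^d+1$.

\begin{lemma}\label{lem:score}
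If $ij$ is admissible and $S_{ij}\ne K$, then $\mathrm{score}(ij)<T$.
\end{lemma}

\begin{proof}
If $i,j\in K$, then $K\subset S_{ij}$, and the two sets coincide because they have the same size. So we may assume $i\notin K$. All neighbours of $i$ then lie in $B(X_i,r)$.

No vertex of $N(i)\setminus S_{ij}$ is adjacent to $j$. Adding $j$ to an independent subset of $N(i)\setminus S_{ij}$ thus gives points of $B(X_i,r)$ at pairwise distances greater than $r$. By (G1), $a_{ij}\le\kappa-1$.

An independent subset of $\partial S_{ij}$ has at most one vertex in $K$. Its other vertices lie in $B(X_i,2r)$ and are more than $r$ apart. The balls of radius $r/2$ around them are disjoint and lie in $B(X_i,5r/2)$, so there are at most $5^d$ of them. Hence $\gamma(\partial S_{ij})\le5^d+1<T$.
\end{proof}

Let $\mathcal A$ be the event that all planted vertices lie within $2r$ of the first one, so that $\PP(\mathcal A)=\theta^{k-1}$. Outside $\mathcal A$ there are $i,j\in K$ at distance greater than $2r$. They have no common neighbour outside $K$, so $ij$ is admissible and $S_{ij}=K$.

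Call a $k$-clique of $G$ other than $K$ a \emph{rival}. A fixed $k$-set $S\ne K$ contains a vertex $v\notin K$, and it can be a clique only if all its vertices lie within $r$ of $X_v$. Therefore
\begin{equation}\label{eq:rival}
\PP(S\text{ is a rival})\le p^{k-1},\qquad\text{and this probability is }q_k\text{ if }S\cap K=\varnothing.
\end{equation}

\begin{lemma}\label{lem:simple}
There is $c=c(d)>0$ such that
\[
\errIN\le\theta^{k-1}+\min\{1,\ \bar\Lambda,\ 4e^{-c(n-k)p}\}.
\]
\end{lemma}

\begin{proof}
Outside $\mathcal A$ the algorithm can fail only if a rival exists. By \eqref{eq:rival}, this has probability at most $\bar\Lambda$.

For the last bound, condition on planted positions outside $\mathcal A$, and fix $i,j\in K$ at distance greater than $2r$. The set $W=N(i)\setminus K$ has size $\mathrm{Bin}(n-k,p)$. Given $W$, the positions of its vertices are independent and uniform in $B(X_i,r)$.

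The inequalities defining $\kappa$ are strict, so they survive small perturbations. Hence there is $\beta=\beta(d)\in(0,1/2]$ such that $\kappa$ independent uniform points of $B(X_i,r)$ are pairwise more than $r$ apart with probability at least $\beta$. Cut the list of $W$ into $\lfloor|W|/\kappa\rfloor$ blocks of $\kappa$ consecutive vertices and a remainder. By (G2),
\[
\PP(\gamma(W)<\kappa)\le\EE(1-\beta)^{\lfloor|W|/\kappa\rfloor}\le2\,\EE(1-\beta/\kappa)^{|W|}\le2e^{-\beta(n-k)p/\kappa}.
\]
The same holds for $j$. If neither of the two events occurs, then $\mathrm{score}(ij)\ge T$, and the algorithm returns $K$ by Lemma~\ref{lem:score}.
\end{proof}

Lemma~\ref{lem:simple} uses the neighbourhoods of two planted vertices only. The next lemma uses all of them, and it allows them to overlap. For $A\subset K$ and $W\subset V\setminus K$, let $\mathcal E(A,W)$ be the event that the vertices of $W$ within distance $r$ of some vertex of $A$ contain no independent set of size $t$. This event depends only on the positions of $A\cup W$. Put $\nu=\min\{\mu,\ell\}$.

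\begin{lemma}\label{lem:boundary}
Let $0<\delta<1/4$ and $|W|\ge(1-\delta)n+t$. Then $\PP(\mathcal E(A,W))\le R\,b^{|A|}$, where
\[
R=\delta^{-t}e^{2t\nu},\qquad b=e^{-(1-3\delta)\nu}+2t\theta+\frac{2^dk}{\delta n}.
\]
\end{lemma}

\begin{proof}
Let $a=|A|$; we may assume $a\ge1$. Choose greedily a maximal set $F\subset A$ whose positions are pairwise more than $2r$ apart. Every other vertex of $A$ lies within $2r$ of a vertex of $F$, so a union bound over $F$ gives
\begin{equation}\label{eq:F}
\PP(|F|=f)\le\binom af(f\theta)^{a-f}.
\end{equation}

Condition on the positions of $A$. Let $f=|F|$ and $x=\max\{f-2t,0\}$. We claim that the conditional probability of $\mathcal E(A,W)$ is at most
\begin{equation}\label{eq:cond}
\delta^{-t}e^{-(1-2\delta)\mu x}.
\end{equation}
This is trivial for $f\le2t$, so let $f>2t$. The set $U=\bigcup_{i\in F}B(X_i,r)$ has volume $fp$. On $\mathcal E(A,W)$, the vertices of $W$ lying in $U$ have a maximal independent subset $Q$ of some size $s<t$. By maximality, all vertices of $W\setminus Q$ avoid $U\setminus\bigcup_{v\in Q}B(X_v,r)$, a set of volume at least $(f-t)p$. Summing over $Q$ bounds the conditional probability by
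\[
\sum_{s<t}\frac{(f\mu)^s}{s!}\,e^{-(1-\delta)(f-t)\mu}\le\delta^{-t}e^{\delta f\mu-(1-\delta)(f-t)\mu}.
\]
Since $(1-\delta)(f-t)-\delta f\ge(1-2\delta)(f-2t)$, the claim follows.

It remains to average over $f$. We have $f\le2t+x$ and $xe^{-\delta\mu x/k}\le k/(\delta\mu)$. As $a-f\le k$,
\[
(f\theta)^{a-f}e^{-\delta\mu x}\le\big(f\theta e^{-\delta\mu x/k}\big)^{a-f}\le\Big(2t\theta+\frac{2^dk}{\delta n}\Big)^{a-f}.
\]
Also $\mu x\ge\nu(f-2t)$, so $e^{-(1-3\delta)\mu x}\le e^{2t\nu}e^{-(1-3\delta)\nu f}$. Multiplying \eqref{eq:F} by \eqref{eq:cond} and summing over $f$ with the binomial theorem gives $Rb^a$.
\end{proof}

To obtain the sum $k\mu+L$ in the exponent, we must bound the probability that $K$ has a low score and, at the same time, a rival exists.

\begin{lemma}\label{lem:joint}
Let $0<\delta<1/4$ and $2k+t\le\delta n$. Put $w=b+k/n$. Then
\[
\errIN\le\theta^{k-1}+R\min\big\{w^k,\ \Lambda w^k+\bar\Lambda\,(w^k-b^k)\big\}.
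\]
\end{lemma}

\begin{proof}
Suppose that the algorithm fails and $\mathcal A$ does not occur. Then a rival exists, and $\gamma(\partial K)<T$ by Lemma~\ref{lem:score}. By (G3), the positions of $\partial K$ are covered by fewer than $T$ balls of radius $r$. Each ball contains at most $\kappa$ vertices of an independent set, so $\ind(\partial K)<t$. Consequently $\mathcal E(A,W)$ holds for all $A\subset K$ and $W\subset V\setminus K$. Taking $A=K$ and $W=V\setminus K$ in Lemma~\ref{lem:boundary} gives the first bound.

For the second, fix a $k$-set $S$ with $|S\cap K|=j<k$. The event that $S$ is a rival depends only on the positions of $S$. It is therefore independent of $\mathcal E(K\setminus S,V\setminus(K\cup S))$, which has probability at most $Rb^{k-j}$. The number of such sets $S$ is
\[
\binom kj\binom{n-k}{k-j}\le\binom kj\binom{n-j}{k-j}\le\binom kj\binom nk\Big(\frac kn\Big)^j.
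\]
By \eqref{eq:rival}, the sum over all $S$ is at most
\[
R\Lambda b^k+R\bar\Lambda\sum_{j=1}^k\binom kj\Big(\frac kn\Big)^jb^{k-j}\le R\big(\Lambda w^k+\bar\Lambda(w^k-b^k)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
It suffices to show that every subsequence has a further subsequence along which the stated bounds hold. We may thus assume that one of the five cases below applies. We use the elementary inequalities
\begin{equation}\label{eq:elem}
\min\{1,\Lambda\}\le2e^{-L},\qquad k\nu\le I\le k\nu+L .
\end{equation}

\textit{Case 1: $p$ is bounded away from zero.} Here $I\le k\ell=O(k)$, so $k\to\infty$ and it is enough to prove $\errIN\le e^{-\Omega(k)}$. We apply Lemma~\ref{lem:simple}, in which $\theta^{k-1}\le\theta_0^{k-1}$. If $k\le0.9n$, then $(n-k)p=\Omega(k)$. Otherwise $\binom nk\le(10e)^{n/10}\le2^{5k/9}$, and $p<1/2$ gives $\bar\Lambda\le2^{1-4k/9}$.

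\textit{Case 2: $p\to0$ and $k$ is constant.} Now $\theta^{k-1}=O(e^{-k\ell/2})$. By \eqref{eq:Lambda} and \eqref{eq:elem}, the minimum in Lemma~\ref{lem:simple} is both $O(e^{-L})$ and $O(e^{-c\mu/2})$. It is therefore at most $e^{-\Omega(D)}$.

In the remaining cases $p\to0$ and $k\to\infty$, and we prove the sharp bound. In all of them $\theta^{k-1}$ and $e^{O(k)}p^{k-1}$ are $e^{-(1-o(1))k\ell}$, which is at most $e^{-(1-o(1))I}$.

\textit{Case 3: $k=\Omega(n)$.} Then $\bar\Lambda\le2^np^{k-1}=e^{O(k)}p^{k-1}$, and Lemma~\ref{lem:simple} suffices.

For $k=o(n)$ we fix $\delta\in(0,1/4)$ and use Lemma~\ref{lem:joint}, with implicit constants depending on $\delta$. Since $\nu\le I/k$, we have $R=e^{o(I)}$. We show that the minimum in that lemma is at most $e^{-(1-3\delta-o(1))I}$. As $\delta$ is arbitrary, this completes the proof.

\textit{Case 4: $k=o(n)$ and $k=o(I)$.} By \eqref{eq:Lambda}, the minimum is at most $e^{O(k)}\min\{1,\Lambda\}w^k$. Since $\theta\le2^de^{-\nu}$, we have $w=O(\max\{e^{-(1-3\delta)\nu},k/n\})$. Moreover $\Lambda(k/n)^k\le e^kp^{k-1}$. By \eqref{eq:elem}, the minimum is at most
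\[
e^{O(k)}\max\big\{e^{-L-(1-3\delta)k\nu},\ p^{k-1}\big\}\le e^{-(1-3\delta-o(1))I}.
\]

\textit{Case 5: $k=o(n)$ and $I=O(k)$.} Since $\ell\to\infty$, for large $n$ we have $I=D$, $\nu=\mu=O(1)$ and $L=O(k)$. From $e^{-L}\le\Lambda\le n\mu^{k-1}/k!$ we get $k!\le ne^{O(k)}$, and hence $k=o(\log n)$. It follows that $w=e^{-(1-3\delta)\mu}(1+o(1/k))$ and
\[
\bar\Lambda(w^k-b^k)\le2^{dk}\Lambda\,\frac{k^2}{n}\,w^{k-1}=o(\Lambda w^k).
\]
The minimum is thus $O(\min\{1,\Lambda\}e^{-(1-3\delta)k\mu})=O(e^{-(1-3\delta)I})$.
\end{proof}

\section{Proofs for arbitrary algorithms}\label{sec:lowerproof}

We treat the two ways of hiding the clique in turn.

\begin{lemma}\label{lem:inside}
We have $\err^*\ge\frac12(p/2^d)^k$.
\end{lemma}

\begin{proof}
Choose a uniform $(k+1)$-set $Q$ and a uniform ordered pair $(K,K')$ of distinct $k$-subsets of $Q$. Both $K$ and $K'$ are uniform $k$-subsets of $V$. If $Q$ is a clique of $G(n,r)$, then planting $K$ and planting $K'$ give the same graph. An estimator run on both instances with the same internal randomness then errs on at least one. Hence $2\,\err^*\ge q_{k+1}$, and \eqref{eq:qk} applies.
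\end{proof}

Let $M\ge1$ be the number of components of $G$ isomorphic to the component containing $K$.

\begin{lemma}\label{lem:symmetry}
We have $1-\err^*\le\EE[1/M]$.
\end{lemma}

\begin{proof}
The law of $(G,K)$ is invariant under relabelling, so the conditional law of $K$ given $G$ is invariant under automorphisms of $G$. Let $S$ be a $k$-clique of $G$, and suppose that $M_S$ components are isomorphic to the one containing it. The orbit $\mathcal O$ of $S$ under automorphisms has at least $M_S$ elements, and $M=M_S$ whenever $K\in\mathcal O$. Therefore
\[
\PP(K=S\mid G)\le\frac{\PP(K\in\mathcal O\mid G)}{M_S}\le\EE[1/M\mid G].
\]
Maximising over $S$ and taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:twin}
If $k=o(n)$ and $kp\to0$, then $\log(1/\err^*)\le(1+o(1))D+O(\mu+1)$.
\end{lemma}

\begin{proof}
Condition on $K$ and on the planted positions. Let $U=\bigcup_{i\in K}B(X_i,r)$, and let $u\le kp$ be its volume. Put $m=n-k$ and $\Lambda'=\binom mkq_k$. Let $Z$ count the $k$-cliques $S\subset V\setminus K$ such that both $S$ and $K$ are components of $G$. If $Z\ge1$, then $M\ge2$. By Lemma~\ref{lem:symmetry}, $\err^*$ is thus at least half of the unconditional probability that $Z\ge1$.

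Fix $S$ and $v\in S$. The set $S$ is counted if it is a clique, $X_v$ is farther than $2r$ from all planted vertices, and the other $m-k$ vertices avoid $U\cup B(X_v,2r)$. The first two events are independent by translation invariance. Hence
\[
\EE Z\ge\Lambda'(1-k\theta)(1-u-\theta)^m.
\]
Two different counted sets are disjoint cliques, and all remaining unplanted vertices must avoid $U$. Hence
\[
\EE Z^2\le(\Lambda'+\Lambda'^2)(1-u)^{m-2k}.
\]
By the Cauchy--Schwarz inequality, uniformly in the planted positions,
\begin{align*}
\PP(Z\ge1)&\ge\frac{\Lambda'}{1+\Lambda'}\,(1-k\theta)^2\,\frac{(1-u-\theta)^{2m}}{(1-u)^{m-2k}}\\
&\ge\frac{\Lambda'}{1+\Lambda'}\exp\big(-(1+o(1))nu-O(\mu+1)\big).
\end{align*}
Here $nu\le k\mu$, and
\[
\frac{\Lambda'}{1+\Lambda'}\ge\frac{\Lambda'}{\Lambda}e^{-L}\ge\Big(1-\frac k{n-k}\Big)^ke^{-L}=e^{-L-O(k^2/n)}.
\]
Finally, $k^2/n=o(1)$ if $k<\log n$, and $k^2/n=o(D)$ otherwise, by \eqref{eq:largek}.
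\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
We again pass to subsequences freely. Lemma~\ref{lem:inside} gives
\begin{equation}\label{eq:first}
\log(1/\err^*)\le k\ell+O(k).
\end{equation}
The right side is $O(k\ell)$ because $\ell\ge\log2$, and it is $(1+o(1))k\ell$ when $p\to0$.

(i) If $k\ell$ is bounded, we use \eqref{eq:first}. If $D$ is bounded, then $\mu=O(1)$, $kp=k\mu/n\to0$, and $k<\log n$ for large $n$ by \eqref{eq:largek}. Lemma~\ref{lem:twin} then applies.

(ii) If $I=k\ell$, both claims follow from \eqref{eq:first}. So let $I=D\le k\ell$. Then $np\le\log(1/p)$, which forces $p\to0$.

If $k=o(n)$ and $kp\to0$, then Lemma~\ref{lem:twin} and $\mu\le D/k$ give $\log(1/\err^*)\le(1+o(1)+O(1/k))I$. This proves both claims.

Otherwise we may assume that $k\ge\eta n$ or $kp\ge\eta$ for a constant $\eta>0$. In either case $k\to\infty$ and $n/k\le(1+\mu)/\eta$. Thus $\log\binom nk\le k\log(en/k)\le k\mu+O(k)$, and
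\[
I=D\ge k\mu-\log\bar\Lambda\ge(k-1)\ell-O(k)=(1-o(1))k\ell .
\]
Both claims now follow from \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Condition \eqref{eq:threshold} is equivalent to $I\to\infty$. The first statement therefore follows from Theorems~\ref{thm:positive} and~\ref{thm:negative}(i).

In the Poisson model the number of vertices is observed, and with high probability it is within $n^{2/3}$ of $n$, and so exceeds $k$. Replace $n$ by any sequence $m_n$ in this range, keeping $r$ and $k$. Then $k\ell$ is unchanged and $k\mu$ changes by a factor $1+o(1)$. If $k\le2\log n$, then $\Lambda$ also changes by a factor $1+o(1)$. If $k>2\log n$, then both values of $D$ are at least $k$, by \eqref{eq:largek}. Hence the two values of $I$ diverge along the same subsequences. It remains to condition on the number of vertices. We apply Theorem~\ref{thm:positive} to the $m_n$ that maximises $\errIN$, and Theorem~\ref{thm:negative}(i) to the $m_n$ that minimises $\err^*$.
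\end{proof}

\section{Proofs for the critical window and the CN-algorithm}\label{sec:windowproof}

Let $Y_j'$ be the number of components of $G-K$ isomorphic to $H_j$, and let $Y_j$ count those that are also components of $G$. Poisson limits for small subgraphs of a fixed shape are classical \cite[Chapter 3]{penrose}. Since $H_j$ may grow with $n$, we include a proof.

\begin{lemma}\label{lem:components}
Let $j$ be fixed, $k\le\log n$ and $\mu=o(\log n)$. There are numbers $\xi=\xi_n$ with
\[
(1-o(1))e^{-3^d\mu}\Lambda_j\le\xi\le\Lambda_j
\]
such that $Y_j'$ converges in law to $\Poi(y)$ if $\xi\to y<\infty$, and $Y_j'\to\infty$ in probability if $\xi\to\infty$. Moreover, for each fixed $s$, $\min\{Y_j,s\}=\min\{Y_j',s\}$ with high probability.
\end{lemma}

\begin{proof}
We may assume $j\le k$. Put $h=k+j$ and $m=n-k$. For an $h$-set $S\subset V\setminus K$, let $\chi_S$ indicate that $S$ induces $H_j$. Let $U_S$ be the union of the balls of radius $r$ around its vertices, and let $u_S$ be the volume of $U_S$. If $\chi_S=1$, then $U_S$ lies in a ball of radius $3r$, so $u_S\le3^dp$. Define
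\[
\xi=\binom mh\EE\big[\chi_Se^{-nu_S}\big].
\]
Since $\binom mh\sim\binom nh$, it satisfies the stated bounds.

Fix $s$. There are $(1+o(1))\binom mh^s$ ordered tuples of disjoint $h$-sets $S_1,\dots,S_s$. Condition on the relative positions within each set, and suppose that each induces $H_j$. The sets are then translated independently and uniformly, so the $U_{S_i}$ are disjoint with probability $1-O(p)$. When they are disjoint, all $S_i$ are components of $G-K$ with probability
\[
\Big(1-\sum_iu_{S_i}\Big)^{m-sh}=(1+o(1))\prod_ie^{-nu_{S_i}},
\]
because $np^2\to0$ and $hp\to0$. The exceptional probability $O(p)$ is negligible in comparison, since $pe^{s3^d\mu}\to0$. The $s$-th factorial moment of $Y_j'$ is therefore $(1+o(1))\xi^s$. The two limits follow from the method of moments and from Chebyshev's inequality.

Given the unplanted positions, a component counted by $Y_j'$ has a planted neighbour with probability at most $3^dkp\to0$. A union bound over at most $s$ of these components gives the last statement.
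\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
A set inducing $H_{j+1}$ consists of a set $S$ inducing $H_j$ and one more vertex in $U_S$. Hence
\begin{equation}\label{eq:ratio}
\Lambda_{j+1}\le3^d\mu\,\Lambda_j .
\end{equation}
If $k\ge\log n$, then $\Lambda\le e^{-k}$ as in the proof of \eqref{eq:largek}. In that case all $\Lambda_j\to0$ and $I\to\infty$, and the theorem follows from Theorem~\ref{thm:positive}. Passing to subsequences, we may thus assume that $k<\log n$, that $\Lambda_j\to y_j\in[0,\infty]$ for every $j$, and that either $k\to\infty$ or $k$ is constant. In the latter case $\lambda=0$.

\textit{The planted component.} Let $U'=\bigcup_{v\notin K}B(X_v,r)$, with volume $u'\le\mu$, and let $J$ be the number of planted vertices in $U'$. Given the unplanted positions, $J$ is $\mathrm{Bin}(k,u')$. Since $\EE u'=1-(1-p)^{n-k}\sim\mu$ and $u'\le\mu$, we have $ku'\to\lambda$ in probability. Also $ku'^2\le k\mu^2\to0$. So the conditional law of $J$ tends to $\Poi(\lambda)$ in total variation, in probability. In particular, $J$ is asymptotically independent of the $Y_j'$.

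With probability $1-O(k^2p)$, the planted vertices are pairwise more than $2r$ apart. The expected number of triples $(i,v,v')$ with $i\in K$, distinct $v,v'\notin K$, $X_v\in B(X_i,r)$ and $X_{v'}\in B(X_i,2r)$ is at most $2^dk\mu^2\to0$. So with high probability each planted vertex has at most one neighbour outside $K$, and each such neighbour has degree one. The component of $K$ is then isomorphic to $H_J$, and $M=1+Y_J$.

\textit{The upper bound.} Since $\mu\to0$, we have $\xi=(1+o(1))\Lambda_j$ in Lemma~\ref{lem:components}. Using that lemma, the identity $\EE[1/(1+\Poi(y))]=g(y)$ and the tightness of $J$, we obtain
\begin{equation}\label{eq:limit}
\EE[1/M]\to\sum_{j\ge0}\PP(\Poi(\lambda)=j)\,g(y_j).
\end{equation}
By Lemma~\ref{lem:symmetry}, no estimator has a larger limiting success probability.

\textit{An optimal rule.} Among the components of $G$ isomorphic to some $H_j$, keep those with the largest $j$. Choose one of them uniformly and return a $k$-clique in it. This takes polynomial time.

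Fix $j$ with $y_j<\infty$. By \eqref{eq:ratio}, $\sum_{i>j}\EE Y_i\le\sum_{i>j}\Lambda_i\to0$. Thus on $\{J=j\}$, outside an event of probability $o(1)$, the rule picks the planted component with conditional probability $1/M$. The only $k$-clique of that component is $K$ if $k\ge3$ or $J=0$, and one of these holds with high probability. The indices with $y_j=\infty$ contribute nothing to \eqref{eq:limit}, so the rule attains that limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:window}]
Fix $j$, and take $n$ so large that $k>j$. If $j>\sigma_d$, then $\Lambda_j=0$ for large $n$, because $r\to0$ and the torus is locally Euclidean.

If $j\le\sigma_d$, take a realisation in $\mathbb R^d$ of the $(j+1)$-clique with $j$ leaves, and let $x_0$ be its clique point without a leaf. After a slight contraction, no distance equals $1$. There is then $\eta\in(0,1/2)$ such that moving each point by at most $\eta$ preserves the graph. Replacing $x_0$ by any $k-j$ points within $\eta$ of it gives $H_j$. With $h=k+j$, scaling by $r$ yields
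\[
\Lambda_j\ge\binom nh(\eta^dp)^{h-1}\ge\frac nh\Big(\frac{\eta^d\mu}{h}\Big)^{h-1}=ne^{-O(k\log k)}\to\infty.
\]
So $g(\Lambda_j)$ tends to $0$ for $j\le\sigma_d$ and to $1$ for $j>\sigma_d$, and Theorem~\ref{thm:window} gives the limit.

For $d=1$, the clique $\{0,\frac12,1\}$ with leaves $-1$ and $2$ shows that $\sigma_1\ge2$. Among three clique points on a line, an outside neighbour of the middle one is also adjacent to one of the other two. Hence $\sigma_1=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CN}]
By \eqref{eq:Lambda}, $\Lambda e^{-3^d\mu}\ge n^{1-o(1)}$, so $Y_0\to\infty$ in probability by Lemma~\ref{lem:components}. Every edge in these $Y_0$ clique components is admissible. The CN-algorithm can therefore return $K$ only if an edge inside $K$ is scanned before all of them. The $1+Y_0$ cliques are disjoint and of equal size, and the labels are exchangeable. For either scanning order, this event thus has probability $\EE[1/(1+Y_0)]\to0$.
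\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

For hard random geometric graphs of fixed dimension, the single quantity $I$ decides whether a planted clique can be recovered and governs the smallest error probability. The connectivity scale $\mu\asymp\log n$ plays no role in the threshold, and a local polynomial-time algorithm reaches the threshold everywhere.

Some finer questions remain. When $k$ is fixed or $\mu=\Theta(n)$, we have determined the error exponent only up to a constant factor. When $k$ and $\mu$ are both constant, we have shown that exact recovery is impossible, but we have not computed the optimal success probability. Our results are asymptotic and their constants depend strongly on $d$, so growing dimension needs a different argument. Finally, in soft geometric graphs nearby vertices may be non-adjacent. The packing bound behind Lemma~\ref{lem:score} is then lost, and it would be interesting to know what replaces condition \eqref{eq:threshold}.

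\end{document}
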